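\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\nuv}{\boldsymbol{\nu}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{pf}{\par\noindent Proof:\ }{\hfill$\Box$\par\medskip}

\title{A short proof of the optimality of\\
minimum bias multiple taper estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Riedel and Sidorenko that the
minimum bias tapers minimize the local loss of a multitaper spectral
estimate, for every sample size, every number of tapers and every choice of
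nonnegative weights. The proof is an induction on the number of tapers, $K$.
Once the bias matrix is shifted so that its $K$th eigenvalue is zero, the
weighted bias is bounded below by an expression of the same kind with $K-1$
terms, in which the tapers and the eigenvectors have changed places. The
inductive step is a single chain of two inequalities. It does not use Fan's
theorem, summation by parts, majorization or doubly stochastic matrices.
The same bound, applied to a perturbed matrix, shows that the optimal
estimate is unique when $S''(f)\ne0$.
\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_N$ be a sample from a stationary time series whose
spectral density is $S(f)$. The multitaper method of Thomson \cite{T82}
estimates $S(f)$ by
\begin{equation}\label{MT}
 \widehat S(f)=\sum_{k=1}^K\mu_k
 \Bigl|\sum_{n=1}^N u_{k,n}\,x_n\,e^{-2\pi inf}\Bigr|^2 ,
\end{equation}
where the tapers $\uv_k=(u_{k,1},\ldots,u_{k,N})^T$ are orthonormal and the
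$\mu_k$ are weights. Extending work of Papoulis \cite{P73} on a single taper,
Riedel and Sidorenko \cite{RS95} introduced the minimum bias (MB) tapers.
These are chosen one at a time, each with the least local bias that
orthogonality to its predecessors allows. Their main theorem
\cite[Theorem~5.2]{RS95} says that this greedy choice minimizes the local
loss of (\ref{MT}) when the weights are nonnegative.

The theorem rests on a weighted eigenvalue inequality. This inequality is a
symmetric form of von Neumann's trace inequality \cite{vN37,M59}, and is
known in physics as the Gross--Oliveira--Kohn principle \cite{GOK88}. In
\cite{RS95} it is reduced, by summation by parts, to a theorem of Fan
\cite{F49}, which is quoted. Other proofs use doubly stochastic matrices
\cite{DHS24,M75}, interlacing and majorization \cite{LWZL21}, or
decompositions into nested projections \cite{BZ26}.

We prove the inequality directly, by reducing it to a smaller instance of
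itself with the two matrices exchanged. The inequality is classical, and the
contribution of this paper is the induction, of which we know no earlier
appearance.

Section~\ref{DEF} gives the definitions and Section~\ref{OPT} gives the
proof. These two sections are complete by themselves and use only elementary
linear algebra. Section~\ref{CMP} compares the argument with earlier ones.
Section~\ref{UNI} treats uniqueness and the optimal weights. The Appendix
carries the result over to continuous time.

\section{Quadratic Estimators and Minimum Bias Tapers}\label{DEF}

Fix $1\le K\le N$. Let $\uv_1,\ldots,\uv_K\in\mathbf R^N$ be orthonormal, and
let the weights be nonnegative with sum one. We label the terms of
(\ref{MT}) so that $\mu_1\ge\cdots\ge\mu_K\ge0$. The estimate depends on the
tapers and weights only through the matrix
\begin{equation}\label{Q}
 \Qbf=\sum_{k=1}^K\mu_k\,\uv_k\uv_k^T .
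\end{equation}

A taper $\vv$ has the spectral window $V(f)=\sum_n v_ne^{-2\pi inf}$ and the
{\em local bias}
\[
 b(\vv)=\int_{-1/2}^{1/2}f^2|V(f)|^2\,df=\vv^T\Abf\vv ,\qquad
 a_{nm}=\int_{-1/2}^{1/2}f^2\cos\bigl(2\pi(n-m)f\bigr)\,df .
\]
The {\em local loss} of the estimate at the frequency $f$ is
\begin{equation}\label{LOSS}
 L(\uv,\mu)=\Bigl[\tfrac12S''(f)\sum_{k=1}^K\mu_k\,b(\uv_k)\Bigr]^2
 +S(f)^2\sum_{k=1}^K\mu_k^2 .
\end{equation}
In \cite{RS95}, this expression arises as the leading order mean square
error for a Gaussian series. The optimality theorem is an exact statement
about the function (\ref{LOSS}), so no asymptotics are needed below.

The {\em MB tapers} $\nuv_1,\ldots,\nuv_N$ are defined recursively: $\nuv_k$
minimizes $b$ over the unit vectors orthogonal to $\nuv_1,\ldots,\nuv_{k-1}$.
These compact sets shrink as $k$ grows, so the minima $\lambda_k=b(\nuv_k)$
satisfy $0\le\lambda_1\le\cdots\le\lambda_N$. For $j>k$, the function
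$b(\nuv_k\cos t+\nuv_j\sin t)$ is least at $t=0$, where its derivative is
$2\nuv_j^T\Abf\nuv_k$. Thus $\Abf$ is diagonal in the basis of MB tapers, and
$\Abf\nuv_k=\lambda_k\nuv_k$.

\section{Local Loss and Optimal Multitapering}\label{OPT}

We state the bias bound for an arbitrary symmetric matrix, because the
matrix changes in the course of the induction.

\begin{lemma}\label{KEY}
Let $\Mbf$ be a real symmetric matrix with eigenvalues
$\alpha_1\le\cdots\le\alpha_N$. If $\uv_1,\ldots,\uv_K$ are orthonormal and
$\mu_1\ge\cdots\ge\mu_K\ge0$ (with any sum), then
\[
 \sum_{k=1}^K\mu_k\,\uv_k^T\Mbf\uv_k\;\ge\;\sum_{k=1}^K\mu_k\alpha_k .
\]
\end{lemma}

\begin{pf}
We use induction on $K$. For $K=0$ both sums are empty. Subtracting
$\alpha_K\Ibf$ from $\Mbf$ changes both sides by the same amount, so we may
assume $\alpha_K=0$. Let $\ev_1,\ldots,\ev_N$ be orthonormal with
$\Mbf\ev_j=\alpha_j\ev_j$, and define $\Qbf$ by (\ref{Q}). Then
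\begin{equation}\label{CHAIN}
 \sum_{k=1}^K\mu_k\,\uv_k^T\Mbf\uv_k
 =\sum_{j=1}^N\alpha_j\,\ev_j^T\Qbf\ev_j
 \ge\sum_{j=1}^{K-1}(-\alpha_j)\,\ev_j^T(-\Qbf)\ev_j
 \ge\sum_{j=1}^{K-1}\alpha_j\mu_j .
\end{equation}
The first two sums both equal
$\sum_{j,k}\alpha_j\mu_k(\ev_j^T\uv_k)^2$. The first inequality drops the
terms with $j\ge K$, which are nonnegative. The second is the induction
hypothesis for the vectors $\ev_1,\ldots,\ev_{K-1}$, the weights
$-\alpha_1\ge\cdots\ge-\alpha_{K-1}\ge0$, and the matrix $-\Qbf$, whose
eigenvalues in increasing order are $-\mu_1,\ldots,-\mu_K,0,\ldots,0$.
Since $\alpha_K=0$, (\ref{CHAIN}) is the required bound.
\end{pf}

\begin{theorem}[Riedel and Sidorenko]\label{MAIN}
For any weights $\mu_1\ge\cdots\ge\mu_K\ge0$ and any orthonormal tapers
$\uv_1,\ldots,\uv_K$,
\begin{equation}\label{RES}
 L(\uv,\mu)\;\ge\;L(\nuv,\mu).
\end{equation}
In particular, the least local loss over all choices of $K$ tapers and
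nonnegative weights is attained with the first $K$ minimum bias tapers.
\end{theorem}

\begin{pf}
Lemma~\ref{KEY} with $\Mbf=\Abf$ gives
$\sum_k\mu_kb(\uv_k)\ge\sum_k\mu_kb(\nuv_k)\ge0$. The second term of
(\ref{LOSS}) does not involve the tapers, so (\ref{RES}) follows. Finally,
$L(\nuv,\mu)$ attains its minimum on the compact set of ordered nonnegative
weights with sum one.
\end{pf}

Taking $K=N$ covers every quadratic estimator whose matrix $\Qbf$ is
positive semidefinite with trace one.

\section{Comparison of Proofs}\label{CMP}

Fan's theorem is the case $\mu_1=\cdots=\mu_K=1$ of Lemma~\ref{KEY}. The
proof in \cite{RS95}, when written out in full, has two stages. The first
establishes Fan's theorem. The second writes the weighted sum as a
nonnegative combination of $K$ unweighted partial sums, bounds each of them,
and recombines the bounds.

The first stage is often done by Cauchy interlacing, as in
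\cite[Sec.~11]{GMPR26}. The shortest version that we know is the following
standard one. Shift so that $\alpha_K=0$, take the first two steps of
(\ref{CHAIN}), and finish with Bessel's inequality,
$\ev_j^T\Qbf\ev_j\le1$. Our proof borrows these opening steps. The same
device of shifting an eigenvalue to zero and discarding the part of one sign
underlies the proof of Lidskii's theorem by Li and Mathias \cite{LM99}.

For unequal weights, the corresponding termwise bound,
$\ev_j^T\Qbf\ev_j\le\mu_j$, is false. However, only a weighted sum of these
bounds is needed, and {\em that sum is the lemma itself with one vector
fewer.} We therefore invoke the induction hypothesis at the place where the
unweighted proof invokes Bessel's inequality. The weighted theorem then
takes the same number of steps as the first stage alone, and the second
stage disappears.

The other proofs also pass through intermediate results. Ding, Hong and
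Schilling \cite[Sec.~2.3]{DHS24} use Birkhoff's theorem on doubly stochastic
matrices, followed by the rearrangement inequality. Liang, Wang, Zhang and Li
\cite[Sec.~4]{LWZL21}, who treat a more general problem, use interlacing,
Schur's majorization theorem and summation by parts. Mirsky \cite{M75}
avoids Birkhoff's theorem by expanding both ordered sequences in their
successive differences and estimating block sums of a doubly stochastic
matrix.

The shortest self-contained proof that we have seen is a coordinate-free
argument of this last type, given by Bourin and Zhang
\cite[Corollary~3.8 and Lemmas~3.9--3.10]{BZ26}. It conjugates the two
matrices into a monotone pair, decomposes both into nested projections, and
proves a trace inequality for each pair of projections, with two cases
according to which is the larger. The chain (\ref{CHAIN}) needs no such
decomposition, no separate inequality for projections and no cases. Repeated
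eigenvalues, equal weights and zero weights need no special treatment.

\section{Uniqueness and Optimal Weights}\label{UNI}

The proof in \cite{RS95} shows that the MB tapers attain the minimum. We add
that no other estimate does, unless $S''(f)=0$, in which case (\ref{LOSS})
does not depend on the tapers. The first step is a known property of
Toeplitz matrices, and the sign change argument is that of Trench
\cite{Tr94}.

\begin{lemma}\label{SIMPLE}
The eigenvalues of $\Abf$ are distinct.
\end{lemma}

\begin{pf}
An eigenspace of dimension at least two contains a unit vector $\vv$ with
$v_N=0$. Since $\int_{-1/2}^{1/2}|V|^2df=1$, its eigenvalue is
$b(\vv)=f_0^2$ for some $0<f_0<\frac12$. The shifted vector
$\wv=(0,v_1,\ldots,v_{N-1})^T$ has the window $e^{-2\pi if}V(f)$. Hence
\begin{align*}
 0&=\bigl(\cos(2\pi f_0)\,\vv-\wv\bigr)^T(\Abf-f_0^2\Ibf)\,\vv\\
  &=\int_{-1/2}^{1/2}(\cos2\pi f_0-\cos2\pi f)\,(f^2-f_0^2)\,|V(f)|^2\,df .
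\end{align*}
The integrand is positive except at finitely many points, which is a
contradiction.
\end{pf}

Put $\mu_k=0$ for $k>K$, and let $\Qbf_*=\sum_k\mu_k\nuv_k\nuv_k^T$. By
Lemma~\ref{SIMPLE}, there is an $\varepsilon>0$ such that
\begin{equation}\label{EPS}
 \varepsilon(\mu_k-\mu_{k+1})\le\lambda_{k+1}-\lambda_k
 \qquad(1\le k<N).
\end{equation}

\begin{corollary}\label{STAB}
For every $\varepsilon>0$ satisfying (\ref{EPS}),
\[
 \sum_{k=1}^K\mu_kb(\uv_k)-\sum_{k=1}^K\mu_k\lambda_k
 \;\ge\;\frac{\varepsilon}{2}\tr\bigl[(\Qbf-\Qbf_*)^2\bigr].
\]
If $S''(f)\ne0$, equality holds in (\ref{RES}) if and only if $\Qbf=\Qbf_*$.
\end{corollary}

\begin{pf}
By (\ref{EPS}), the eigenvalues $\lambda_k+\varepsilon\mu_k$ of
$\Abf+\varepsilon\Qbf_*$ are nondecreasing in $k$. For this matrix,
Lemma~\ref{KEY} reads
\[
 \sum_k\mu_kb(\uv_k)+\varepsilon\tr(\Qbf\Qbf_*)
 \ge\sum_k\mu_k\lambda_k+\varepsilon\sum_k\mu_k^2 .
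\]
Now use $\tr[(\Qbf-\Qbf_*)^2]=2\sum_k\mu_k^2-2\tr(\Qbf\Qbf_*)$. When
$S''(f)\ne0$ and the weights are fixed, the loss is strictly increasing in
$\sum_k\mu_kb(\uv_k)=\tr(\Abf\Qbf)\ge0$. This gives the last assertion.
\end{pf}

When the nonzero weights are distinct, this is the upper bound in
\cite[Theorem~3]{DHS24}, which is obtained there by linear optimization over
polytopes. The best weights now follow from a routine calculation.

\begin{corollary}\label{WTS}
Suppose that $S(f)>0$ and $S''(f)\ne0$. Among estimates with $K$ tapers and
nonnegative weights of sum one, exactly one matrix $\Qbf$ minimizes the local
loss. For some constants $c>0$ and $\tau$, it is
\[
 \Qbf=c\sum_{k=1}^K\max(\tau-\lambda_k,0)\,\nuv_k\nuv_k^T .
\]
\end{corollary}

\begin{pf}
On the simplex of all weights, ordered or not, $L(\nuv,\mu)$ is strictly
convex and so has a unique minimizer $\mu$. Its $k$th partial derivative
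there is $2S(f)^2(\mu_k+c\lambda_k)$, where
$c=S''(f)^2\sum_j\mu_j\lambda_j/(4S(f)^2)>0$. Moving weight from one index
to another cannot lower the loss. Hence $\mu_k+c\lambda_k$ has a common
value $c\tau$ where $\mu_k>0$, and is at least $c\tau$ where $\mu_k=0$. Thus
$\mu_k=c\max(\tau-\lambda_k,0)$, which is nonincreasing in $k$.
Theorem~\ref{MAIN} and Corollary~\ref{STAB} complete the proof.
\end{pf}

If $\lambda_k$ is replaced by a multiple of $k^2$, as in continuous time,
these weights take the parabolic form recommended in \cite{RS95}.

\section{Conclusion}

The weighted bias of a multitaper estimate is $\tr(\Abf\Qbf)$, which is
symmetric in the bias matrix and the matrix of the estimator. After a shift,
the bias matrix has at most $K-1$ negative eigenvalues, and their absolute
values serve as the weights of a smaller problem of the same kind. This
observation proves the optimality of the MB tapers for all $N$, all $K$ and
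all nonnegative weights, with no appeal to any other eigenvalue inequality.

\section{Appendix: Continuous time tapers}

For real $u\in{\cal L}_2[0,1]$, put $U(f)=\int_0^1u(t)e^{-2\pi ift}dt$ and
$b(u)=\int_{-\infty}^\infty f^2|U(f)|^2df$. Let $s_j(t)=\sqrt2\sin\pi jt$.
We first recall the expansion of $b$ used in \cite[Sec.~3.1]{RS95}.

By Plancherel's theorem, $b(u)$ is finite exactly when the extension of $u$
by zero has a square integrable weak derivative on the line. In that case
$u$ is absolutely continuous, $u(0)=u(1)=0$, and
$b(u)=(2\pi)^{-2}\int_0^1u'(t)^2dt$. Integration by parts shows that the
coefficients of $u'$ in the orthonormal basis $1$, $\sqrt2\cos\pi jt$
$(j\ge1)$ are $0$ and $\pi j\langle u,s_j\rangle$. Therefore
\begin{equation}\label{SINE}
 b(u)=\sum_{j=1}^\infty\frac{j^2}{4}\,\langle u,s_j\rangle^2
 \qquad\text{whenever } b(u)<\infty .
\end{equation}
The $s_j$ have finite bias and form an orthonormal basis. So a unit vector
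orthogonal to $s_1,\ldots,s_{k-1}$ has bias at least $k^2/4$, with equality
exactly for $\pm s_k$. This is \cite[Theorem~3.1]{RS95}. The weighted
statement follows from the finite dimensional lemma without a passage to the
limit.

\begin{theorem}
If $u_1,\ldots,u_K$ are orthonormal in ${\cal L}_2[0,1]$ and
$\mu_1\ge\cdots\ge\mu_K>0$, then
$\sum_k\mu_kb(u_k)\ge\frac14\sum_k\mu_kk^2$, with equality for $u_k=s_k$.
\end{theorem}

\begin{pf}
On the span of $s_1,\ldots,s_K,u_1,\ldots,u_K$, define the symmetric operator
\[
 \Mbf u=\frac{K^2}{4}\,u-\sum_{j=1}^{K-1}\frac{K^2-j^2}{4}\,
 \langle u,s_j\rangle\,s_j .
\]
Its $K$ smallest eigenvalues are $k^2/4$, $k=1,\ldots,K$. We have
$b(u)\ge\langle u,\Mbf u\rangle$, by (\ref{SINE}) if $b(u)$ is finite and
trivially otherwise. Apply Lemma~\ref{KEY} to $\Mbf$.
\end{pf}

\end{document}
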